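# Momentum tracking by averaging: a short proof of zeroth-order complexity bounds with decision-dependent distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lian, Shi and Wang proved that zeroth-order momentum with implicit gradient transport (IGT) finds an $\epsilon$-stationary point of a second-order smooth decision-dependent objective from $\mathcal O(d^2\epsilon^{-4.5})$ independent samples, or from $\mathcal O(d^2\epsilon^{-3.5})$ coupled samples. We give a short, self-contained proof for the same algorithms, assumptions and parameters. An IGT step averages points and gradient estimates with the same weights, so its transport error is a Jensen gap. The smoothing bias is another Jensen gap, and one inequality bounds both. Tracking then follows from convexity of the squared norm, and one estimate for Lipschitz functions replaces five variance lemmas. The same tools prove their results under first-order smoothness. The constants in the convergence bounds are explicit, and under coupled sampling a smaller batch lowers the factor $d^2$ to $d$.

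**Keywords** Zeroth-order optimization, decision-dependent distributions, implicit gradient transport, Jensen gap, coupled sampling

## 1 Introduction

We consider the nonconvex problem

$$\min_{x\in\mathbb R^d}\quad F(x):=\mathbb E_{\xi\sim\mathcal D(x)}[f(x,\xi)].\tag{1.1}$$

The law $\mathcal D(x)$ is unknown, and a query at $x$ reveals only a value $f(x,\xi)$ with $\xi\sim\mathcal D(x)$. This is the setting of performative prediction [13], where data react to the decision, as demand reacts to a price.

Hikima and Takeda [7] obtained the sample complexities $\mathcal O(d^2\epsilon^{-6})$ for Lipschitz gradients and $\mathcal O(d^2\epsilon^{-5})$ for Lipschitz Hessians. Liu et al. [12] lowered the latter to $\mathcal O(d^2\epsilon^{-4.5})$ using the online-to-nonconvex conversion of [4]. Lian, Shi and Wang [11] reached this rate with normalized momentum and IGT [1], and saved a further factor $\epsilon^{-1}$ when paired evaluations can share a latent variable. Their main convergence theorem is [11, Theorem 3.3], and the resulting complexities are [11, Corollary 3.4 and Theorem 4.2].

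The work in that proof lies in two places. The first is gradient tracking. Here [11] takes the same route as Cutkosky and Mehta [3], whose analysis of the method with stochastic gradients is the shortest we know. One expands two gradients, cancels the Hessian terms, carries two remainders through the recursion, unrolls it, and estimates a weighted martingale sum and a remainder sum. He et al. [6] avoid unrolling through a potential function, in a more general setting with decaying parameters and logarithmic losses. Jang and Lee [8] extend IGT to other update geometries.

The second is the variance of the estimator. In [11] it takes five lemmas, divided by sampling scheme and order of smoothness. They rest on estimates from [7] and involve Gaussian moments up to order eight. The smoothing bias is quoted from [2].

We shorten both parts and import none of these results. Table 1 lists what is proved.

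| Method | Sampling | Smoothness | Statement in [11] | Complexity in [11] | This paper |
|---|---|---|---|---|---|
| ZO-PM | independent | first-order | Thm. 3.1, Cor. 3.2 | $\mathcal O(d^2\epsilon^{-6})$ | same (Thm. 3.1, Cor. 3.2) |
| ZO-PM-IGT | independent | second-order | Thm. 3.3, Cor. 3.4 | $\mathcal O(d^2\epsilon^{-4.5})$ | same (Thm. 3.3, Cor. 3.4) |
| ZO-PM-CPL | coupled | first-order | Thm. 4.1 | $\mathcal O(d^2\epsilon^{-4})$ | same, and $\mathcal O(d\epsilon^{-4})$ (Thm. 4.1) |
| ZO-PM-IGT-CPL | coupled | second-order | Thm. 4.2 | $\mathcal O(d^2\epsilon^{-3.5})$ | same, and $\mathcal O(d\epsilon^{-3.5})$ (Thm. 4.1) |

Table 1: The results of [11] and their counterparts here. The bounds linear in $d$ use smaller batches.

### 1.1 Contributions

The algorithms, the stepsizes and the descent inequality for normalized steps come from [3, 11]. We simplify the rest of the analysis as follows.

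- *One inequality for transport and smoothing.* An IGT iterate is the mean of a two-point distribution, and a smoothed gradient is an average over a Gaussian distribution. Lemma 2.1 treats both. No Hessian or Taylor remainder occurs after its proof. Reading extrapolation as averaging goes back to the compositional method of Wang, Fang and Liu [16].
- *One averaging step for all four methods.* Lemma 2.2 holds for any choice of query points and reduces tracking to a scalar recursion. It removes the martingale and remainder sums of [3, 11], as well as the Lyapunov function of [11]. Related one-step recursions appear in [16, Lemma 2] and [6].
- *One variance estimate.* Lemma 3.1 uses only Lipschitz continuity, so it serves both sampling schemes and both orders of smoothness. It is a Gaussian counterpart of Shamir's bound for spherical directions [15]. We prove it by the Maurey–Pisier rotation [14], which needs no concentration inequality.

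Linear dependence on $d$ is known for a different algorithm, by combining Kornowski and Shamir [9] with the conversions of [4]. Theorem 4.1 shows that the coupled methods of [11] attain it too.

## 2 Preliminaries

As in [11], $F$ is $G$-Lipschitz and $F_{\inf}:=\inf F>-\infty$ throughout. Vector norms are Euclidean and matrix norms are spectral. A random point $\hat x$ is $\epsilon$-stationary if $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$.

**Assumption 2.1** (Bounded variance)**.** *For all $x$, $\mathbb E_{\xi\sim\mathcal D(x)}[(f(x,\xi)-F(x))^2]\le\sigma^2$.*

**Assumption 2.2** (First-order smoothness)**.** *The gradient $\nabla F$ exists and is $L$-Lipschitz, with $L>0$.*

**Assumption 2.3** (Second-order smoothness)**.** *The Hessian $\nabla^2F$ exists and is $H$-Lipschitz, with $H>0$.*

Assumption 2.2 is always in force. We take $0<\epsilon\le1$, and $\mathcal O(\cdot)$ hides the problem constants and the initial gap, but not $d$ or $\epsilon$. As in [11], complexity proofs end with $\mathbb E\|\nabla F(\hat x)\|=\mathcal O(\epsilon)$. Dividing $\epsilon$ by a constant then gives an $\epsilon$-stationary point at the same order of cost.

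### 2.1 Gaussian smoothing and the Jensen gap

For $\mu>0$ and $u\sim\mathcal N(0,I_d)$, let $F_\mu(x):=\mathbb E F(x+\mu u)$. Then $F_\mu\ge F_{\inf}$ and $|F_\mu-F|\le G\mu\sqrt d$. Differentiating under the expectation and integrating by parts, we get

$$\nabla F_\mu(x)=\mathbb E\nabla F(x+\mu u)=\mu^{-1}\mathbb E[F(x+\mu u)u].\tag{2.1}$$

By the first equality, $\nabla F_\mu$ is $L$-Lipschitz, $\|\nabla F_\mu\|\le G$, and $\|\nabla F_\mu-\nabla F\|\le L\mu\sqrt d$.

**Lemma 2.1** (Jensen gap)**.** *Under Assumption 2.3, for $\varphi\in\{F,F_\mu\}$ and every square-integrable random vector $X$,*

$$\|\mathbb E\nabla\varphi(X)-\nabla\varphi(\mathbb EX)\|\le\frac H2\,\mathbb E\|X-\mathbb EX\|^2.$$

*Proof.* The vector $\nabla F(X)$ differs from its linearization at $\mathbb EX$ by at most $\frac H2\|X-\mathbb EX\|^2$, and the linearization has mean $\nabla F(\mathbb EX)$. This proves the claim for $F$. For $F_\mu$, apply it to $X+\mu u$ with $u$ fixed, and average over $u$. □

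Taking $\varphi=F$ and $X=x+\mu u$ gives the smoothing bias

$$\|\nabla F_\mu(x)-\nabla F(x)\|\le Hd\mu^2/2.\tag{2.2}$$

### 2.2 Momentum as averaging

An estimator $g(x)$ has *noise level* $s>0$ if

$$\mathbb E\,g(x)=\nabla F_\mu(x),\qquad \mathbb E\|g(x)-\nabla F_\mu(x)\|^2\le s^2\qquad\text{for all }x.\tag{2.3}$$

Each method below has iterates $x_t$, query points $w_t$ and a weight $\beta\in(0,1]$, and forms

$$m_1=g(x_1),\qquad m_{t+1}=(1-\beta)m_t+\beta g(w_{t+1}).\tag{2.4}$$

Every call to $g$ uses fresh samples, and the first $t$ calls determine $x_{t+1}$ and $w_{t+1}$. Since $\|\nabla F_\mu\|\le G$, each $m_t$ is square-integrable. Define

$$\varepsilon_t:=m_t-\nabla F_\mu(x_t),\qquad \Delta_t:=\mathbb E\|\varepsilon_t\|^2,$$

$$b_t:=\beta^{-1}\big[(1-\beta)\nabla F_\mu(x_t)+\beta\nabla F_\mu(w_{t+1})-\nabla F_\mu(x_{t+1})\big].$$

**Lemma 2.2** (One averaging step)**.** *Under (2.3) and (2.4), $\Delta_1\le s^2$ and*

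$$\Delta_{t+1}\le(1-\beta)\Delta_t+\beta\big(\mathbb E\|b_t\|^2+\beta s^2\big).$$

*Proof.* The first claim is (2.3). Given the first $t$ calls, $\varepsilon_{t+1}$ has mean $(1-\beta)\varepsilon_t+\beta b_t$ and variance at most $\beta^2s^2$. By convexity, the squared norm of this mean is at most $(1-\beta)\|\varepsilon_t\|^2+\beta\|b_t\|^2$. Add the variance and take expectations. □

## 3 Analysis under independent sampling

We first find the noise level of the two-point estimator and then treat the two algorithms. The main theorem, in Section 3.3, does not depend on Section 3.2.

### 3.1 Noise level of the two-point estimator

Let $g(x)$ be the average of $N$ independent copies of

$$Y=\frac{f(x+\mu u,\xi^+)-f(x-\mu u,\xi^-)}{2\mu}\,u,\qquad u\sim\mathcal N(0,I_d),\quad \xi^\pm\sim\mathcal D(x\pm\mu u).\tag{3.1}$$

Conditioning on $u$, and then using the symmetry of $u$ and (2.1), gives $\mathbb EY=\nabla F_\mu(x)$. This holds for any joint law of $\xi^+$ and $\xi^-$ with these marginals. Hence (2.3) holds whenever $Ns^2\ge\sup_x\mathbb E\|Y\|^2$.

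**Lemma 3.1** (Half-turn estimate)**.** *If $h:\mathbb R^d\to\mathbb R$ is $\Lambda$-Lipschitz and $D:=\frac12(h(u)-h(-u))$, then $\mathbb E[D^2\|u\|^2]\le5d\Lambda^2$.*

*Proof.* Mollifications of $h$ are $\Lambda$-Lipschitz and converge pointwise, so by Fatou's lemma we may assume $h\in C^1$. Let $v$ be an independent copy of $u$, and set

$$u_\theta=u\cos\theta+v\sin\theta,\qquad v_\theta=-u\sin\theta+v\cos\theta.$$

As $\theta$ runs over $[0,\pi]$, the point $u_\theta$ moves from $u$ to $-u$ with velocity $v_\theta$. By Cauchy–Schwarz,

$$D^2\le\frac\pi4\int_0^\pi\langle\nabla h(u_\theta),v_\theta\rangle^2\,d\theta.$$

For each $\theta$, the vectors $u_\theta,v_\theta$ are independent standard Gaussians, and $u=u_\theta\cos\theta-v_\theta\sin\theta$. Odd moments of $v_\theta$ vanish, and $\mathbb E[\langle c,v_\theta\rangle^2\|v_\theta\|^2]=(d+2)\|c\|^2$ for fixed $c$. Therefore

$$\mathbb E\big[\langle\nabla h(u_\theta),v_\theta\rangle^2\|u\|^2\,\big|\,u_\theta\big]=\|\nabla h(u_\theta)\|^2\big(\|u_\theta\|^2\cos^2\theta+(d+2)\sin^2\theta\big).$$

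The right side has mean at most $\Lambda^2(d+2\sin^2\theta)$. Integration in $\theta$ gives $\mathbb E[D^2\|u\|^2]\le\frac{\pi^2}4(d+1)\Lambda^2\le5d\Lambda^2$. □

In this section $\xi^+$ and $\xi^-$ are independent given $u$. Take $h(u)=F(x+\mu u)/\mu$, which is $G$-Lipschitz. Under Assumption 2.1 we have $Y=(D+\nu)u$, where, given $u$, the scalar $\nu$ is centered with variance at most $\sigma^2/(2\mu^2)$. By Lemma 3.1, $s$ is a noise level whenever

$$Ns^2\ge\frac{\sigma^2d}{2\mu^2}+5dG^2.\tag{3.2}$$

The stepsizes of [11] are written in terms of $\bar\sigma$ and $\tilde\sigma_{\max}$, where

$$N\bar\sigma^2=\frac{2\sigma^2d}{\mu^2}+12dG^2+P_1,\qquad N\tilde\sigma_{\max}^2=\frac{2\sigma^2d}{\mu^2}+6dG^2+P_2,$$

with $P_1=L^2\mu^2d(d+2)(d+4)$ and $P_2=H^2\mu^4d(d+2)(d+4)(d+6)$. Both satisfy (3.2). If $d\mu^2\le1$, then $P_1,P_2=\mathcal O(d^2)$ and $d^2\le d/\mu^2$. In that case both choices, and also equality in (3.2), satisfy

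$$Ns^2=\mathcal O(d/\mu^2).\tag{3.3}$$

### 3.2 Convergence with Polyak momentum

**Algorithm 3.1** (ZO-PM [11])**.** Starting from $x_1$, run (2.4) with

$$x_{t+1}=x_t-\eta m_t,\qquad w_{t+1}=x_{t+1}.$$

Return $x_r$, where $r$ is drawn uniformly from $\{1,\dots,T\}$.

With $s=\bar\sigma$ and the smallest admissible $\Phi$, the next result is [11, Theorem 3.1]. Its proof uses the polarized descent inequality of [10], which was applied to moving averages in [5].

**Theorem 3.1.** *Let Assumption 2.2 and (2.3) hold. Take a positive $\Phi\ge F_\mu(x_1)-F_{\inf}+\frac{3}{8L}\Delta_1$, and set*

$$\eta=\frac1{4L+s\sqrt{TL/\Phi}},\qquad\beta=\frac{3L\eta}{1-L\eta}.$$

*Then Algorithm 3.1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|^2\le\frac{16L\Phi}T+12s\sqrt{\frac{L\Phi}T}+2d\mu^2L^2.\tag{3.4}$$

*Proof.* Since $L\eta<1/4$, we have $3L\eta\le\beta\le4L\eta<1$, and so $\|b_t\|\le L\eta\|m_t\|/\beta\le\|m_t\|/3$. Summing Lemma 2.2 gives

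$$\sum_{t=1}^T\Delta_t\le\frac{\Delta_1}\beta+\frac19\sum_{t=1}^T\mathbb E\|m_t\|^2+T\beta s^2.$$

Smoothness and the identity $2\langle\nabla F_\mu(x_t),m_t\rangle=\|\nabla F_\mu(x_t)\|^2+\|m_t\|^2-\|\varepsilon_t\|^2$ give

$$\|\nabla F_\mu(x_t)\|^2\le\frac2\eta\big(F_\mu(x_t)-F_\mu(x_{t+1})\big)+\|\varepsilon_t\|^2-\frac34\|m_t\|^2.$$

Average over $t$ and take expectations. The terms in $\|m_t\|^2$ have a negative total coefficient, and $1/\beta\le1/(3L\eta)$, so

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F_\mu(x_t)\|^2\le\frac{2\Phi}{\eta T}+4L\eta s^2\le\frac{8L\Phi}T+6s\sqrt{\frac{L\Phi}T}.$$

Finally, $\|\nabla F\|^2\le2\|\nabla F_\mu\|^2+2d\mu^2L^2$. □

**Corollary 3.2.** *Let Assumptions 2.1 and 2.2 hold. Take $\mu=\epsilon d^{-1/2}$, $N=\lceil d^2\epsilon^{-4}\rceil$, and $s$ satisfying (3.2) and (3.3). With the parameters of Theorem 3.1, Algorithm 3.1 has iteration complexity $\mathcal O(\epsilon^{-2})$ and sample complexity $\mathcal O(d^2\epsilon^{-6})$.*

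*Proof.* Here $s=\mathcal O(\epsilon)$, so the lower bound required of $\Phi$ is $\mathcal O(1)$. For $\Phi=\mathcal O(1)$ and $T=\lceil\epsilon^{-2}\rceil$, the right side of (3.4) is $\mathcal O(\epsilon^2)$. Hence $\mathbb E\|\nabla F(x_r)\|=\mathcal O(\epsilon)$, at a cost of $2NT$ samples. □

### 3.3 Convergence with implicit gradient transport

**Algorithm 3.2** (ZO-PM-IGT [11])**.** Let $p_t=m_t/\|m_t\|$, with $p_t=0$ if $m_t=0$. Starting from $x_1$, run (2.4) with

$$x_{t+1}=x_t-\eta p_t,\qquad w_{t+1}=x_{t+1}+\frac{1-\beta}\beta(x_{t+1}-x_t).$$

Return $x_r$, where $r$ is drawn uniformly from $\{1,\dots,T\}$.

The extrapolation rule says that points are averaged with the same weights as the estimates in (2.4):

$$x_{t+1}=(1-\beta)x_t+\beta w_{t+1},\qquad\|w_{t+1}-x_t\|\le\eta/\beta.\tag{3.5}$$

We now prove the main theorem. For $s=\tilde\sigma_{\max}$ and $R=F_\mu(x_1)-F_{\inf}$, it is [11, Theorem 3.3] with explicit constants.

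**Theorem 3.3.** *Let Assumptions 2.2 and 2.3 and condition (2.3) hold. Take a positive $R\ge F_\mu(x_1)-F_{\inf}$, and set*

$$\eta=\min\Big\{\frac{R^{5/7}}{T^{5/7}H^{1/7}s^{4/7}},\sqrt{\frac R{TL}}\Big\},\qquad\beta=\min\Big\{\frac{R^{4/7}H^{2/7}}{T^{4/7}s^{6/7}},1\Big\}.$$

*Then Algorithm 3.2 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F_\mu(x_t)\|\le\frac32\sqrt{\frac{RL}T}+8\,\frac{R^{2/7}H^{1/7}s^{4/7}}{T^{2/7}}+4\,\frac{s^{13/7}}{R^{4/7}H^{2/7}T^{3/7}}.\tag{3.6}$$

*Proof.* Put $a=(R^2Hs^4/T^2)^{1/7}$, so that $\eta=\min\{R/(aT),\sqrt{R/(TL)}\}$ and $\beta=\min\{a^2/s^2,1\}$.

Fix a realization of the run, and place masses $1-\beta$ and $\beta$ at $x_t$ and $w_{t+1}$. By (3.5), this distribution has mean $x_{t+1}$ and variance at most $\beta(1-\beta)(\eta/\beta)^2$. Its Jensen gap is $\beta b_t$, so Lemma 2.1 gives

$$\|b_t\|\le\frac{(1-\beta)H\eta^2}{2\beta^2}\le\frac a2.$$

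The last step is trivial if $\beta=1$, and otherwise $H\eta^2/\beta^2\le HR^2s^4/(a^6T^2)=a$. Since also $\beta s^2\le a^2$, Lemma 2.2 yields $\Delta_{t+1}\le(1-\beta)\Delta_t+\frac54\beta a^2$. Thus $\Delta_t\le(1-\beta)^{t-1}s^2+\frac54a^2$, and

$$\mathbb E\|\varepsilon_t\|\le\sqrt{\Delta_t}\le(1-\beta/2)^{t-1}s+\tfrac32a.\tag{3.7}$$

Next, $\langle\nabla F_\mu(x_t),p_t\rangle\ge\|m_t\|-\|\varepsilon_t\|\ge\|\nabla F_\mu(x_t)\|-2\|\varepsilon_t\|$. Smoothness therefore gives

$$\|\nabla F_\mu(x_t)\|\le\frac{F_\mu(x_t)-F_\mu(x_{t+1})}\eta+\frac{L\eta}2+2\|\varepsilon_t\|.$$

Averaging over $t$ and inserting (3.7), we obtain

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F_\mu(x_t)\|\le\frac R{\eta T}+\frac{L\eta}2+3a+\frac{4s}{\beta T}.$$

Here $R/(\eta T)\le a+\sqrt{RL/T}$ and $L\eta\le\sqrt{RL/T}$. Moreover $s/\beta\le a+s^3/a^2$, because $\beta=1$ forces $s\le a$. The total is at most $\frac32\sqrt{RL/T}+8a+4s^3/(a^2T)$, which is (3.6). □

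In the complexity bounds, $R$ counts as a constant, as in [11]. When $d\mu^2\le1$, the value $R=F(x_1)-F_{\inf}+G$ is always large enough and does not depend on $\mu$.

**Corollary 3.4.** *Let Assumptions 2.1–2.3 hold. Take $d\mu^2=\epsilon$, $N=\lceil d^2\epsilon^{-5/2}\rceil$, and $s$ satisfying (3.2) and (3.3). With the parameters of Theorem 3.3, Algorithm 3.2 has iteration complexity $\mathcal O(\epsilon^{-2})$ and sample complexity $\mathcal O(d^2\epsilon^{-4.5})$.*

*Proof.* Here $s=\mathcal O(\epsilon^{3/4})$. For $T=\lceil C\epsilon^{-2}\rceil$, the three terms in (3.6) are $\mathcal O(C^{-1/2}\epsilon)$, $\mathcal O(C^{-2/7}\epsilon)$ and $\mathcal O(C^{-3/7}\epsilon^{9/4})$. For a large enough constant $C$, (2.2) then gives

$$\mathbb E\|\nabla F(x_r)\|\le\frac\epsilon2+\frac{Hd\mu^2}2=\mathcal O(\epsilon).\tag{3.8}$$

The run uses $2NT$ samples. □

## 4 Analysis under coupled sampling

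Theorems 3.1 and 3.3 use the estimator only through (2.3). It remains to find the noise level of the coupled estimator.

### 4.1 Noise level with a shared latent variable

Suppose that $\mathcal D(x)$ is the law of $S(x,\zeta)$, where $S$ is measurable and $\zeta\sim P_0$. In (3.1), take $\xi^\pm=S(x\pm\mu u,\zeta)$ with a single $\zeta$ independent of $u$. Algorithms 3.1 and 3.2 then become ZO-PM-CPL and ZO-PM-IGT-CPL.

**Assumption 4.1.** *The map $x\mapsto f(x,S(x,\zeta))$ is $\Lambda(\zeta)$-Lipschitz, and $\bar L^2:=\mathbb E\Lambda(\zeta)^2<\infty$.*

Assumptions 4.1 and 4.2 of [11] require $f$ to be Lipschitz in its two arguments, with constants $L_x$ and $L_\xi$, and $S(\cdot,\zeta)$ to have a square-integrable Lipschitz constant $L_T(\zeta)$. By the triangle inequality they imply our assumption, with $\Lambda=L_x+L_\xi L_T$ and the same $\bar L$.

Fix $\zeta$ and let $h(u)=\mu^{-1}f(x+\mu u,S(x+\mu u,\zeta))$. This function is $\Lambda(\zeta)$-Lipschitz, and $Y=Du$ exactly. Applying Lemma 3.1 and averaging over $\zeta$, we find that $s$ is a noise level whenever

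$$Ns^2\ge5d\bar L^2.\tag{4.1}$$

The levels used in [11] are given by

$$N\bar\sigma_c^2=2\bar L^2d(d+2)+12dG^2+P_1,\qquad N(\tilde\sigma^c_{\max})^2=2\bar L^2d(d+2)+6dG^2+P_2.$$

Both satisfy (4.1), and both right sides are $\mathcal O(d^2)$ when $d\mu^2\le1$.

### 4.2 Convergence of the coupled methods

With the levels of [11] and $k=2$, the following result gives [11, Theorems 4.1 and 4.2]. Equality in (4.1) allows $k=1$.

**Theorem 4.1.** *Let Assumptions 2.2 and 4.1 hold. Take $\mu=\epsilon d^{-1/2}$, and let $s>0$ satisfy (4.1) and $Ns^2=\mathcal O(d^k)$, where $k\in\{1,2\}$.*

*(i) With $N=\lceil d^k\epsilon^{-2}\rceil$ and the parameters of Theorem 3.1, ZO-PM-CPL has iteration complexity $\mathcal O(\epsilon^{-2})$ and sample complexity $\mathcal O(d^k\epsilon^{-4})$.*

*(ii) Let Assumption 2.3 hold as well. With $N=\lceil d^k\epsilon^{-3/2}\rceil$ and the parameters of Theorem 3.3, ZO-PM-IGT-CPL has iteration complexity $\mathcal O(\epsilon^{-2})$ and sample complexity $\mathcal O(d^k\epsilon^{-3.5})$.*

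*Proof.* In (i) we have $s=\mathcal O(\epsilon)$, so the right side of (3.4) is $\mathcal O(\epsilon^2)$ for $T=\lceil\epsilon^{-2}\rceil$, as in Corollary 3.2. In (ii) we have $s=\mathcal O(\epsilon^{3/4})$, so (3.8) holds for $T=\lceil C\epsilon^{-2}\rceil$. Its bound is now $\epsilon/2+H\epsilon^2/2$, which is at most $\epsilon$ once $\epsilon\le1/H$. Each run uses $2NT$ samples. □

**Remark 4.1.** The rotation in Lemma 3.1 serves only to make the bound linear in $d$. This matches the terms $dG^2$ in the stepsizes of [11] and gives the case $k=1$. For the four $\mathcal O(d^2)$ complexities alone, the trivial estimate $|D|\le\Lambda\|u\|$ suffices. It replaces $5d$ by $d(d+2)$ in (3.2) and (4.1), which still allows (3.3) and $k=2$.

## 5 Conclusions

All the convergence theorems of [11] follow from the usual descent inequalities and three short lemmas: a bound on the Jensen gap, one averaging step, and a second-moment estimate for Lipschitz functions. Decision dependence enters only through the noise level of the estimator. Under coupled sampling the squared noise level is linear in $d$, and the two coupled methods need only $\mathcal O(d\epsilon^{-4})$ and $\mathcal O(d\epsilon^{-3.5})$ samples.
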